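# Contraction and Preservation Theorems for U-Processes and Exchangeable Arrays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We show that the contraction principle for empirical processes extends to U-processes and dissociated exchangeable arrays of any order $m$, at a polynomial cost in sample size. The classes are countable, and the sampled units have an arbitrary atomless law. Suppose that uniformly bounded classes $\mathcal F_1,\dots,\mathcal F_d$, multiplied by the indicator of any one fixed set, have expected uniform deviation at most $\delta$ in samples of size $k$. Then a Lipschitz image $\varphi(\mathcal F_1,\dots,\mathcal F_d)$ has deviation $O(\delta)$ in samples of size $Ck^{2^m-1}$, where $C$ does not depend on $k$ or on the law. For $m=2$ the exponent $3$ is optimal. We also determine when the Glivenko-Cantelli property is preserved, which for $m\ge2$ is not always the case. If it survives multiplication by each fixed indicator, then it survives every continuous map, provided that the envelopes are integrable.

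## 1. Glivenko-Cantelli Theorems for U-Processes and Arrays.

Let $(\mathcal X_l,\mathcal A_l,P_l)$, $l=1,\dots,m$, be standard Borel probability spaces, and write $[n]=\{1,\dots,n\}$. To every set $e$ of $l\le m$ positive integers ("units") attach a variable $X_e$ with law $P_l$, all these variables being independent. For a tuple $i=(i_1,\dots,i_m)$ of distinct units put
$$X[i]=\big(X_{\{i_j:\,j\in J\}}\big)_{\emptyset\ne J\subset[m]} .$$
Its law $P$ is a product measure on $\mathcal X=\prod_J\mathcal X_{|J|}$. With $(n)_m=n!/(n-m)!$, define
$$U_nf=\frac1{(n)_m}\sum_i f(X[i]),$$
where the sum is over tuples of distinct elements of $[n]$.

For $m=1$ this is the empirical measure. If $\mathcal X_2,\dots,\mathcal X_m$ are single points, it is the U-statistic with kernel $f$. By the Aldous-Hoover theorem (Kallenberg (2005), Chapter 7), the general case covers dissociated jointly exchangeable arrays, the usual model for network data.

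Two assumptions are in force throughout: *classes of functions are countable, and $P_1$ is atomless*. The second can always be arranged by giving each unit an extra uniform coordinate, on which the sets $A$ below may then depend.

Write $\|V\|_{\mathcal F}=\sup_{f\in\mathcal F}|Vf|$. A class $\mathcal F$ of measurable functions with an integrable envelope is *Glivenko-Cantelli* if $E\|U_n-P\|_{\mathcal F}\to0$. The supremum is a reverse submartingale. Hence its expectation is nonincreasing in $n$, and almost sure convergence gives the same notion. Let $\varphi(\mathcal F_1,\dots,\mathcal F_d)$ consist of all $\varphi(f_1,\dots,f_d)$ with $f_l\in\mathcal F_l$.

**Theorem 1.** (van der Vaart and Wellner, 2000). Let $m=1$, and let $\varphi:R^d\to R$ be continuous. If each $\mathcal F_l$ is Glivenko-Cantelli and $\varphi(\mathcal F_1,\dots,\mathcal F_d)$ has an integrable envelope, then this class is Glivenko-Cantelli too.

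A special case, which those authors credit to Dudley, is multiplication by one fixed bounded function. The quantitative counterpart of Theorem 1 is the contraction principle of Ledoux and Talagrand (1991), Theorem 4.12. For $m=2$ the direct analogues are false, as a simple example of a familiar kind shows.

**Example 1.** Let $P_1$ be uniform on $[0,1]$, and let $\sigma=\pm1$ have mean zero. Let $\mathcal F$ consist of the kernels $1_C(x)\sigma(y)$, with $C$ a finite union of rational intervals. Then
$$\|U_n-P\|_{\mathcal F}\le\frac{|\sum_{j\le n}\sigma(X_{\{j\}})|+1}{n-1}\to0 .$$
But $|\mathcal F|=\mathcal F\cdot\sigma(y)$ consists of the functions $1_C(x)$, and is not Glivenko-Cantelli.

Exact random entropy criteria were given for U-processes by Arcones and Giné (1993); see also de la Peña and Giné (1999), Theorem 5.2.2. For arrays with $m=2$ see Davezies, D'Haultfœuille and Guyonvarch (2021), Proposition 2.1. By Example 1, no exact criterion can be stable under nonlinear maps. Convergence uniformly over all laws is governed by dimensions of VC type; see Livni and Mansour (2019), Coregliano and Malliaris (2024), and Holzman, Moran and Shlimovich (2026). These dimensions do not describe what happens under a given law.

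Call $\mathcal F$ a *hereditary* Glivenko-Cantelli class if $\mathcal F1_A=\{f1_A:f\in\mathcal F\}$ is Glivenko-Cantelli for every measurable $A\subset\mathcal X$, and put
$$\rho_n(\mathcal F)=\sup_A E\|U_n-P\|_{\mathcal F1_A}.$$
The set $A$ is chosen before the sample is drawn, and is the same for all $f$. Any preservation theorem that allows products with fixed functions must require the hereditary property. We shall show that nothing more is required, and bound the cost in sample size.

## 2. A Contraction Inequality.

The following theorem is the main result. Constants $C_m$ depend only on $m$.

**Theorem 2.** Suppose that the functions in $\mathcal F_1,\dots,\mathcal F_d$ take values in $[-1,1]$, that $\varphi(0)=0$, and that $|\varphi(a)-\varphi(b)|\le\sum_l|a_l-b_l|$ on $[-1,1]^d$. Let $k\ge m$ and $0<\epsilon<1$. Then
$$\rho_n\big(\varphi(\mathcal F_1,\dots,\mathcal F_d)\big)\le C_m\Big(\sum_{l=1}^d\rho_k(\mathcal F_l)+d\epsilon\Big)\tag{1}$$
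whenever
$$n\ge k^{2^m-1}\big(C_m\,d\,\epsilon^{-2}\log(3/\epsilon)\big)^{2^m}.\tag{2}$$

Section 5 shows that for $m=2$ the power $k^3$ cannot be reduced.

The idea of the proof is as follows. A function selected after seeing $n$ units can be imitated, on $2k$ of them, by a function of the data and of independent noise. If that function depended much on the noise, some fixed set $A$ would make $\rho_k$ large. If it depends little on the noise, it cannot correlate with the random signs of a symmetrization.

We need three lemmas. We shall use twice that independent bounded processes $V,V'$ satisfy
$$E\|V-EV\|\le2E\|V-V'\|.\tag{3}$$
This follows by comparing $V$ with an independent copy of itself.

Let $\tau_1,\dots,\tau_n$ be independent Bernoulli$(1/2)$ marks, independent of the data, and set
$$w_i=\prod_j\tau_{i_j}-\prod_j(1-\tau_{i_j}),\qquad V_ng=\frac1{(n)_m}\sum_iw_i\,g(X[i]).$$

**Lemma 1.** If $\mathcal G$ is bounded by $M$, then
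$$E\|U_n-P\|_{\mathcal G}\le2^{m+1}E\|V_n\|_{\mathcal G}\le2^{m+1}\Big(2E\sup_{g\in\mathcal G}V_ng+\frac{mM}{\sqrt n}\Big).$$

**Proof.** Given the marks, $V_n$ is a difference of two independent processes. The first is distributed as $cU_N$, where $N=\sum\tau_j$ and $c=(N)_m/(n)_m$; it vanishes if $N<m$. Since $Ec=2^{-m}$, the first inequality follows from (3) and monotonicity in the sample size.

For the second, fix $g_0\in\mathcal G$ and use $\|V_n\|_{\mathcal G}\le|V_ng_0|+\sup_gV_ng-\inf_gV_ng$. The process $V_n$ is symmetric. Also $E(V_ng_0)^2\le m^2M^2/n$, because terms with disjoint tuples are uncorrelated. □

It is convenient to work on grids. A *face* of $[n]^m$ is a map $s:J\to[n]$ with $J\subset[m]$. We call $J$ its type, put $|s|=|J|$, and write $t\subseteq s$ if $t$ is a restriction of $s$. The points $i\in[n]^m$ are the faces of type $[m]$.

A *grid sample* is a family of independent variables $X_s$ in standard Borel spaces, whose laws depend only on the type of $s$. We put $X[i]=(X_s)_{s\subseteq i}$. A family indexed by faces is *exchangeable* if its law is invariant under separate permutations of the $m$ index sets. Averaging over $i\in[k]^m$ is denoted by $\mathbb P_k$, and averaging over $\{k+1,\dots,2k\}^m$ by $\mathbb P_k'$.

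The data contain a grid sample, which we call the *data grid*. Take $m$ disjoint sets of units, keep the $X_e$ for which $e$ meets each set at most once, and let $X_\emptyset$ be constant.

**Lemma 2.** Let $X$ be the data grid, and let $\zeta$ be an independent grid sample with $\zeta_\emptyset$ constant. Let $B$ be a measurable set of values of $(X[i],\zeta[i])$. If $\mathcal F$ is bounded by 1 and $k\ge m$, then
$$E\sup_{f\in\mathcal F}\big|\mathbb P_k(f1_B)-E\,\mathbb P_k(f1_B)\big|\le4m^m\rho_k(\mathcal F).$$

**Proof.** Divide $\mathcal X_1$ into $N$ cells of probability $1/N$. For $x\in\mathcal X$ let $\nu(x)\in[N]^m$ list the cells of $x_{\{1\}},\dots,x_{\{m\}}$. Give the cells independent uniform colours from $[m]$, and draw a copy of $\zeta$ on the grid $[N]^m$. Define the random set
$$A=\big\{x:\ \text{cell }\nu_j(x)\text{ has colour }j\text{ for all }j,\ \ (x,\zeta[\nu(x)])\in B\big\}.$$
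Let $U_k,U_k'$ be computed from two disjoint sets of $k$ units, independent of $A$. Conditioning on $A$ gives $E\|U_k-U_k'\|_{\mathcal F1_A}\le2\rho_k(\mathcal F)$.

Except with probability $2k^2/N$, the $2k$ units lie in different cells. In that case, given the data, their colours are independent and uniform, and different faces receive independent variables $\zeta$. Letting $N\to\infty$, we obtain
$$E\sup_f\big|c\,\mathbb P_K(f1_B)-c'\,\mathbb P'_{K'}(f1_B)\big|\le2\rho_k(\mathcal F).$$
Here $K=(K_1,\dots,K_m)$ is the multinomial vector of colour counts, $c=\prod_jK_j/(k)_m$, and $\mathbb P_K$ averages over a grid with sides $K_j$. The primed term is an independent copy of the first.

Apply (3) given $K$ and $K'$. If $c>0$, then $\mathbb P_k$ is an average of copies of $\mathbb P_K$, so its expected deviation is no larger than that of $\mathbb P_K$. Finally, $Ec=m^{-m}$. □

The third lemma is a finite form of the Aldous-Hoover representation, relative to the data. It is proved after the theorem.

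**Lemma 3.** Let $X$ be a grid sample on $[n]^m$. Let $Z_i$, $i\in[n]^m$, take values in a set of at most $q$ points, where $q\ge3$, and suppose that $(X,Z)$ is exchangeable. Let $0<\epsilon<1$ and
$$n\ge k^{2^m-1}\big(4^m\epsilon^{-2}\log q\big)^{2^m}.$$
Then the restriction of $(X,Z)$ to $[k]^m$ can be coupled with a copy $\tilde X$ of $X$, and with i.i.d. uniform variables $\eta_s$ independent of $\tilde X$, so that for some measurable $h$ with values in the same set,
$$\frac1{k^m}\sum_{i\in[k]^m}\Pr\Big\{(X[i],Z_i)\ne\big(\tilde X[i],h(\tilde X[i],\eta[i])\big)\Big\}\le2^{m+1}\epsilon .$$

**Proof of Theorem 2.** Fix $A$ and put $\psi(x,z)=1_A(x)\varphi(z)$, so that $|\psi|\le d$. By Lemma 1 and (2), it is enough to bound
$$\Gamma=E\sup_fV_n\psi(\cdot,f),\qquad f\in\mathcal F_1\times\dots\times\mathcal F_d,$$
by the right side of (1).

Choose measurably an $\hat f$ that comes within $\epsilon$ of the supremum. Let $Z_i$ be $\hat f(X[i])$ with each coordinate rounded towards zero to a multiple of $\epsilon$. It has at most $q=(3/\epsilon)^d$ possible values. Relabel the units by an independent uniform permutation, and pass to the data grid with sides $\lfloor n/m\rfloor$. Then $(X,\tau)$ is a grid sample, $(X,\tau,Z)$ is exchangeable, and for every $i$
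$$\Gamma\le(d+1)\epsilon+E\,w_i\psi(X[i],Z_i).$$

By (2), Lemma 3 applies to the grid sample $(X,\tau)$, with $2k$ in place of $k$. Put $\epsilon'=2^{m+1}\epsilon$. Drop the tildes, and combine the marks and the variables $\eta_s$, $s\ne\emptyset$, into one grid sample $\zeta$, independent of $X$. We obtain vectors $h_i=h(\eta_\emptyset,X[i],\zeta[i])$ with coordinates $h_{l,i}\in[-1,1]$ such that
$$\Gamma\le(d+1)\epsilon+2d\epsilon'+E\,w_i\psi(X[i],h_i)\tag{4}$$
and
$$E\inf_{f\in\mathcal F_l}\ \frac1{(2k)^m}\sum_{i\in[2k]^m}|f(X[i])-h_{l,i}|\le\epsilon+2\epsilon',\qquad l=1,\dots,d.\tag{5}$$

Let $\zeta'$ be an independent copy of $\zeta$, and put $h_i'=h(\eta_\emptyset,X[i],\zeta'[i])$. The multiplier $w_i$ is a function of $\zeta[i]$ with mean zero, so $E\,w_i\psi(X[i],h_i')=0$. Therefore
$$E\,w_i\psi(X[i],h_i)\le\sum_lE|h_{l,i}-h'_{l,i}|.\tag{6}$$

Fix $l$, and let $B$ be the set of values of $(X[i],\zeta[i],\zeta'[i])$ for which $h_{l,i}>h'_{l,i}$. It depends on $\eta_\emptyset$. By symmetry,
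$$E\big[\mathbb P_k(h_l1_B)-\mathbb P_k'(h_l'1_B)\big]=\tfrac12E|h_{l,i}-h'_{l,i}|.$$

Now let $\zeta''$ equal $\zeta$ on the faces of $[k]^m$ and $\zeta'$ on all other faces. It has the law of $\zeta$ and is independent of $(\eta_\emptyset,X)$, so (5) also holds for the array built from $\zeta''$. That array equals $h_l$ on the first diagonal block and $h_l'$ on the second. Thus
$$E\inf_{f\in\mathcal F_l}\big(\mathbb P_k|f-h_l|+\mathbb P_k'|f-h'_l|\big)\le2^m(\epsilon+2\epsilon').$$
It follows that
$$\tfrac12E|h_{l,i}-h'_{l,i}|\le2^m(\epsilon+2\epsilon')+E\sup_{f\in\mathcal F_l}|(\mathbb P_k-\mathbb P_k')(f1_B)|.$$
By Lemma 2, applied given $\eta_\emptyset$ with auxiliary sample $(\zeta,\zeta')$, the last term is at most $8m^m\rho_k(\mathcal F_l)$. Together with (4) and (6), this gives the required bound, uniformly in $A$. □

The proof of Lemma 3 codes the array by means of reference indices, as in Aldous (1981). Their number is chosen by the entropy argument of Montanari (2008) and Raghavendra and Tan (2012), and the sequential coupling is that of Marton (1986). Related statements are the finite representations of Dodos, Tyros and Valettas (2021), and the transfer of colourings from random subgraphs in Lovász and Vesztergombi (2013), for which Karpinski and Markó (2014) gave iterated exponential bounds.

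**Proof of Lemma 3.** Set
$$\kappa=2^mk\epsilon^{-2},\qquad\beta_m=\kappa\log q,\qquad\beta_{l-1}=2^m\beta_l^2,\qquad n_l=k+\frac{\beta_0}{2^mk}+\sum_{j=1}^l\beta_j .$$
Since $\beta_1\ge2k$ and $\sum_{j\ge1}\beta_j\le2\beta_1$, we have
$$n_m\le3\beta_1^2/k\le2^m\beta_0/k=(2^m\beta_m)^{2^m}/k\le n.$$

A *system of level $l$* is an exchangeable pair $(X,Y)$ on a grid with sides at least $n_l$. Here $X$ is a grid sample, and $Y_s$ is a finitely valued label, defined for $|s|\le l$, such that
$$\log(\text{number of values of }Y_s)\le\beta_l^{\,l-|s|+1}/\kappa.\tag{7}$$
We prove the following claim by induction on $l$.

*Claim.* The restriction of a system of level $l$ to $[k]^m$ can be coupled with $\tilde X,\eta$ as in the lemma, and with labels $\tilde Y_s=h_J\big((\tilde X_t,\eta_t)_{t\subseteq s}\big)$, where $J$ is the type of $s$, so that for a uniformly chosen $i\in[k]^m$
$$\Pr\big\{X_s\ne\tilde X_s\text{ or }Y_s\ne\tilde Y_s\text{ for some }s\subseteq i\big\}\le\Big(m+\sum_{j=1}^l\binom mj\Big)\epsilon .$$

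The lemma is the case $l=m$, with $Y_i=Z_i$ and constant labels on the other faces. Below, $H$ denotes entropy and $I$ mutual information.

*Level 0.* There is one label $S=Y_\emptyset$, and $H(S)\le\beta_0/\kappa$. The grid contains $L=\lceil\beta_0/(\kappa\epsilon^2k)\rceil$ disjoint diagonal blocks of side $k$. The variables on the nonempty faces of different blocks are independent, and independent of $X_\emptyset$. Hence the informations between $S$ and these blocks, given $X_\emptyset$, add up to at most $H(S)$. By exchangeability each is at most $\epsilon^2k$.

For $v\in[k]$ let $G_v$ collect the $X_s$ whose largest index is $v$. By the chain rule,
$$\sum_{v=1}^kI(S;G_v\mid X_\emptyset,G_1,\dots,G_{v-1})\le\epsilon^2k .$$
For $v=1,\dots,k$ in turn, condition on $S$, $X_\emptyset$ and the earlier steps, and couple $G_v$ maximally with a variable $\tilde G_v$ that has the unconditional law of $G_v$. The $\tilde G_v$ are then independent of one another and of $(S,X_\emptyset)$. Pinsker's and Jensen's inequalities give
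$$k^{-1}\sum_v\Pr\{G_v\ne\tilde G_v\}\le\epsilon.$$
Put $\tilde X_\emptyset=X_\emptyset$. By randomization write $S=h_\emptyset(X_\emptyset,\eta_\emptyset)$, with $\eta_\emptyset$ uniform and independent of $\tilde X$. The variables on the nonempty faces of $i$ belong to $G_{i_1},\dots,G_{i_m}$, so the probability of a discrepancy is at most $m\epsilon$.

*Level $l\ge1$: choosing the references.* Let $s$ be a face of type $J$, $|J|=l$, with all indices greater than $r$. Consider the grid whose $j$th side is $[r]\cup\{s_j\}$ for $j\in J$, and $[r]$ otherwise. Let $\mathcal G_r(s)$ be generated by all variables $X_t$ and labels $Y_t$ on the faces of this grid, except $Y_s$.

By exchangeability, $H_J(r)=H(Y_s\mid\mathcal G_r(s))$ does not depend on $s$. It is nonincreasing in $r$, and by (7)
$$\sum_JH_J(0)\le2^m\beta_l/\kappa=\epsilon^2\beta_l/k.$$
Among the multiples of $k$ in $[0,\beta_l)$ there is therefore an $r$ such that
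$$H_J(r)-H_J(r+k)\le\epsilon^2\qquad\text{for all }|J|=l.\tag{8}$$
The indices used here exist, because $n_l\ge\beta_l+k+1$.

*Passing to level $l-1$.* For a face $s$ with indices greater than $r$, let $X'_s$ be the collection of all $X_{s\cup t}$. Here $t$ runs through the faces of $[r]^m$ whose type is disjoint from that of $s$, the empty face included. For $|s|<l$ define $Y'_s$ in the same way, using the $t$ with $|s\cup t|\le l$.

Then $X'$ is a grid sample, and $(X',Y')$ is exchangeable in the remaining indices. By (7) and $r\le\beta_l$, the logarithm of the number of values of $Y_s'$ is at most
$$2^m\beta_l^{\,l-|s|+1}/\kappa\le\beta_{l-1}^{\,l-|s|}/\kappa .$$
So $(X',Y')$ is a system of level $l-1$. Let $W$ be its restriction to the block $\{r+1,\dots,r+k\}^m$. By exchangeability it suffices to prove the claim on this block.

*Coding the labels of size $l$.* List the faces of size $l$ in the block in any order. For such a face $s$, the $\sigma$-field $\mathcal G_r(s)$ is generated by
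$$W_s=\big((X'_t)_{t\subseteq s},\ (Y'_t)_{t\subsetneq s}\big),$$
which is part of $W$. On the other hand, $W$ and the labels listed before $Y_s$ all belong to the grid $[r+k]^m$, and do not include $Y_s$. By exchangeability, the entropy of $Y_s$ given these variables is at least $H_J(r+k)$.

By (8) and Pinsker's inequality, the law of $Y_s$ given $W$ and the earlier labels is thus within expected total variation distance $\epsilon$ of its law given $W_s$. Write the latter as the law of $Q_J(W_s,\xi)$, where $\xi$ is uniform and $Q_J$ is a quantile function depending only on the type of $s$.

Go through the list. At each face use a maximal coupling of these two conditional laws, with fresh randomness, and then draw $\xi_s$ uniformly from the quantile interval of the coupled value. Each $\xi_s$ is uniform given $W$ and the earlier steps. The $\xi_s$ are therefore i.i.d., they are independent of $W$, and
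$$\Pr\{Y_s\ne Q_J(W_s,\xi_s)\}\le\epsilon.\tag{9}$$

*Joining the couplings.* By the induction hypothesis, couple $W$ with $\tilde W=(\tilde X',\tilde Y')$ and its uniform variables. Given all of these, draw $(Y_s,\xi_s)_{|s|=l}$ from the conditional law given $W$ that was just constructed. Then $(X,Y)$ has the correct law on the block, and the $\xi_s$ are independent of everything drawn before.

Put $\tilde Y_s=Q_J(\tilde W_s,\xi_s)$ for $|s|=l$. Read $\tilde X_s$ off $\tilde X_s'$, and for $|s|<l$ read $\tilde Y_s$ off $\tilde Y_s'$. The remaining components of the $\tilde X_s'$ are independent of $\tilde X$. At each face we can therefore code them, together with $\xi_s$ and the uniform variable from the induction, by one uniform variable $\eta_s$. The labels $\tilde Y_s$ now have the required form.

A point has $\binom ml$ faces of size $l$, so by (9) the probability of a discrepancy has increased by at most $\binom ml\epsilon$. □

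## 3. Preservation of the Hereditary Glivenko-Cantelli Property.

We now extend Theorem 1 to every order. For $m=1$ all Glivenko-Cantelli classes are hereditary, by Dudley's result, and the next theorem is Theorem 1 for countable classes.

**Theorem 3.** Let $\mathcal F_1,\dots,\mathcal F_d$ be hereditary Glivenko-Cantelli classes, and let $\varphi:R^d\to R$ be continuous. If $\mathcal H=\varphi(\mathcal F_1,\dots,\mathcal F_d)$ has an integrable envelope, then it is a hereditary Glivenko-Cantelli class.

**Proof.** By Lemma 4 below, $\rho_k(\mathcal F_l)\to0$ for each $l$.

Suppose first that the classes are bounded by $M$, and let $\delta>0$. Approximate $\varphi$ on $[-M,M]^d$ within $\delta/4$ by a Lipschitz function $\psi$. The constant $\psi(0)$ contributes at most $m|\psi(0)|/\sqrt n$ to $\rho_n$, and Theorem 2 applies to $\psi-\psi(0)$ after rescaling. Thus there is a constant $L$, and for every $k$ an $n_0$, such that
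$$\rho_n(\mathcal H)\le L\sum_l\rho_k(\mathcal F_l)+\delta\qquad\text{for }n\ge n_0.\tag{10}$$
Neither $L$ nor $n_0$ depends on $P_1,\dots,P_m$. Letting $n\to\infty$, then $k\to\infty$, and then $\delta\to0$, we get $\rho_n(\mathcal H)\to0$.

In general let $F$ be the maximum of the envelopes of the $\mathcal F_l$, and let $G$ be an integrable envelope of $\mathcal H$. Then
$$\rho_n(\mathcal H)\le\rho_n\big(\varphi(\mathcal F_11_{\{F\le M\}},\dots,\mathcal F_d1_{\{F\le M\}})\big)+2PG1_{\{F>M\}}.$$
The first term tends to zero by the bounded case, and the second is small for large $M$. □

**Lemma 4.** A class $\mathcal F$ with an integrable envelope is a hereditary Glivenko-Cantelli class if and only if $\rho_n(\mathcal F)\to0$.

The proof passes to an exchangeable limit, in the manner of Austin and Tao (2010), and uses a relative representation of the kind studied by Crane and Towsner (2018). We need the Aldous-Hoover theorem in the following form (Kallenberg (2005), Chapter 7). An exchangeable array indexed by $\mathbb N^m$, with values in a standard Borel space, has the law of $(\Phi(\xi[i]))_i$ for a measurable $\Phi$ and i.i.d. uniform variables $\xi_s$ indexed by all faces.

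**Proof.** Only necessity needs proof, and by truncation we may assume that $\mathcal F$ is bounded by 1. Suppose that $\mathcal F$ is hereditary, but that $E\|U_n-P\|_{\mathcal F1_{A_n}}$ stays away from zero for some sets $A_n$.

Use Lemma 1, select $\hat f$, and relabel the units as in the proof of Theorem 2. On data grids of increasing size we obtain exchangeable arrays $(X,Z,W)$, with $Z_i=\hat f(X[i])$ and $W_i=w_i1_{A_n}(X[i])$. For large $n$ they have these properties:

1. $EW_iZ_i\ge c$, for a constant $c>0$.
2. $E\,W_ig(X[i])\,W_{i'}g(X[i'])=0$ for bounded $g$, if $i$ and $i'$ differ in every coordinate.
3. For every finite set $I$ of points, $(Z_i)_{i\in I}$ lies almost surely in the closure of $\{(f(X[i]))_{i\in I}:f\in\mathcal F\}$.

Give each $\mathcal X_l$ a compact metric topology that generates its $\sigma$-field. Pass to a limit in distribution along a subsequence, obtaining an array indexed by $\mathbb N^m$. Property 1 persists, and so does property 2 for continuous $g$.

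For property 3, consider the distance from $z$ to $\{(f(x[i]))_{i\in I}:f\in\mathcal F\}$. It is measurable in $x$ and Lipschitz in $z$. By Lusin's theorem it is jointly continuous when $x$ is restricted to a suitable compact set of probability close to 1. The law of $X$ does not depend on $n$, so the portmanteau theorem shows that property 3 persists too.

*Representation.* Write $(X[i],Z_i,W_i)=\Phi(\xi[i])$. Let $s$ have type $J\neq\emptyset$. The values of $X_s$ computed from two points that agree exactly on $J$ are equal, and they are conditionally i.i.d. given $(\xi_t)_{t\subseteq s}$. So $X_s$ is a function of $(\xi_t)_{t\subseteq s}$.

It is also independent of $(\xi_t)_{t\subsetneq s}$. Indeed, let $\sigma$ be bounded with $E\sigma(X_s)=0$, and let $|b_t|\le1$. Averaging over $s\in[N]^J$ gives
$$\Big|E\,\sigma(X_s)\prod_{t\subsetneq s}b_t(\xi_t)\Big|\le E\max_{(a_j)}\Big|N^{-|J|}\sum_{s\in[N]^J}\sigma(X_s)\prod_{j\in J}a_j(s)\Big|,$$
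where $a_j(s)=\pm1$ does not depend on $s_j$. There are at most $2^{mN^{|J|-1}}$ choices of $(a_j)$, and the $X_s$ are i.i.d. By Hoeffding's inequality the right side is $O(N^{-1/2})$, so the left side is zero.

We may therefore draw $X$ first and generate the $\xi_s$ in order of increasing $|s|$. Each is drawn from its conditional law given $X_s$ and $(\xi_t)_{t\subsetneq s}$, using a fresh uniform variable $\eta_s$. This reproduces the joint law. Hence we may assume that
$$Z_i=h(X[i],\eta[i]),\qquad W_i=v(X[i],\eta[i]),$$
with $\eta$ independent of $X$.

*The function $h$ depends only on $x$ and $\eta_\emptyset$.* Fix a value of $\eta_\emptyset$ for which property 3 holds conditionally. Let $C_1,\dots,C_m\subset\mathcal X_1$ be disjoint, and let $A$ be a measurable subset of the rectangle $\{x:x_{\{j\}}\in C_j\text{ for all }j\}$. For $J\ne\emptyset$ let $\gamma_J$ be a probability density on $[0,1]$.

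In a sample of $2k$ units, those falling in $C_1,\dots,C_m$ span a grid, which contains every tuple with $X[i]\in A$. Attach independent variables $\eta_s$ to its nonempty faces. Give them density $\gamma_J$ on faces of type $J$ formed from the last $k$ units, and the uniform law elsewhere.

Given which units fall in which $C_j$, the law of $(X,\eta)$ on this grid is absolutely continuous with respect to the law for which property 3 was established. So property 3 still holds for the numbers $h(X[i],\eta[i])$. With $U_k,U_k'$ computed from the two halves of the sample, it follows that
$$|U_k(h1_A)-U_k'(h1_A)|\le\|U_k-U_k'\|_{\mathcal F1_A}\qquad\text{a.s.}$$
Taking expectations,
$$\Big|\iint1_A(x)\,h(x,\eta)\Big(1-\prod_J\gamma_J(\eta_J)\Big)\,d\eta\,dP(x)\Big|\le2E\|U_k-P\|_{\mathcal F1_A}\to0 .$$
The densities and the set $A$ are arbitrary. Since $P_1$ is atomless, countably many such rectangles cover $\mathcal X$ up to a null set. Thus $h$ is almost everywhere a function of $x$ and $\eta_\emptyset$ alone.

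Finally, property 2 says that $E\big[E(W_ig(X[i])\mid\eta_\emptyset)^2\big]=0$ for continuous $g$. Hence $E(W_i\mid X[i],\eta_\emptyset)=0$, and so $EW_iZ_i=0$. This contradicts property 1. □

The familiar entropy condition in $L_1(U_n)$ is not necessary for the Glivenko-Cantelli property, as Example 1 shows. The next corollary identifies the property to which it is equivalent. As usual, $N(\epsilon,\mathcal F,\cdot)$ is the covering number.

**Corollary 1.** For a class $\mathcal F$ with an integrable envelope $F$, these statements are equivalent:

(a) $\mathcal F$ is a hereditary Glivenko-Cantelli class.

(b) For each $\epsilon>0$ there is a finite constant $N_\epsilon$ with $\limsup_nN(\epsilon,\mathcal F,L_1(U_n))\le N_\epsilon$ almost surely.

(c) For each $\epsilon>0$, $\log N(\epsilon,\mathcal F,L_1(U_n))=o_P(n)$.

**Proof.** Under (a), Theorem 3 gives $\sup_{f,g}\big|(U_n-P)|f-g|\big|\to0$ almost surely. We argue as in Lemma 1 of van der Vaart and Wellner (2000). The class is totally bounded in $L_1(U_n)$ for almost every sample, and hence also in $L_1(P)$. A finite $\epsilon/2$-net in $L_1(P)$ is eventually an $\epsilon$-net in $L_1(U_n)$. This gives (b), which implies (c).

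Assume (c), and put $\mathcal G=\mathcal F1_{A\cap\{F\le M\}}$. Given the data, $V_ng$ has mean zero and changes by at most $2mM/n$ when one mark is changed. The bounded differences inequality gives
$$E\|V_n\|_{\mathcal G}\le\epsilon+E\min\Big\{M,\ mM\sqrt{2n^{-1}\log\big(2N(\epsilon,\mathcal F,L_1(U_n))\big)}\Big\}.$$
By Lemma 1, $\mathcal G$ is Glivenko-Cantelli. Letting $M\to\infty$ gives (a). □

For U-statistics with symmetric kernels, the hereditary property means that the uniform law holds in every subpopulation.

**Corollary 2.** Consider U-statistics, and a class $\mathcal F$ of symmetric kernels with an integrable envelope $F$. Then $\mathcal F$ is hereditary if and only if it is Glivenko-Cantelli under $P_1(\cdot\mid B)$ for every $B$ with $P_1(B)>0$. Consequently, continuous maps preserve the latter property whenever the image class has an integrable envelope.

**Proof.** Conditioning on the units that fall in $B$ shows that $\mathcal F$ is Glivenko-Cantelli under $P_1(\cdot\mid B)$ exactly when $\mathcal F1_{B^m}$ is Glivenko-Cantelli under $P_1$. This proves necessity.

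For the converse, let $C_1,\dots,C_m$ be disjoint and put $B_K=\bigcup_{j\in K}C_j$. By symmetry and inclusion-exclusion,
$$m!\,(U_n-P)(f1_{C_1\times\dots\times C_m})=\sum_{K\subset[m]}(-1)^{m-|K|}(U_n-P)(f1_{B_K^m}).$$
As $P_1$ is atomless, every $A$ can be approximated in measure by finite disjoint unions $A'$ of such rectangles. Replacing $A$ by $A'$ changes the expected deviation by at most $2PF1_{A\triangle A'}$. The last assertion now follows from Theorem 3. □

## 4. Preservation of Uniformity and of Polynomial Rates.

The constants in Theorem 2 do not depend on the sampling law. This gives a preservation theorem that is uniform over an arbitrary model.

**Theorem 4.** Let $\mathcal P$ be any family of laws $(P_1,\dots,P_m)$ with $P_1$ atomless, and put $\bar\rho_n=\sup_{\mathcal P}\rho_n$. Let $\mathcal F_1,\dots,\mathcal F_d$ be uniformly bounded, and let $\mathcal H=\varphi(\mathcal F_1,\dots,\mathcal F_d)$.

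(a) If $\bar\rho_n(\mathcal F_l)\to0$ for all $l$ and $\varphi$ is continuous, then $\bar\rho_n(\mathcal H)\to0$.

(b) If $\bar\rho_n(\mathcal F_l)=O(n^{-\alpha})$ for all $l$ and some $\alpha>0$, and $\varphi$ is Lipschitz, then $\bar\rho_n(\mathcal H)=O(n^{-\gamma})$ for every $\gamma<\alpha/(2^m(1+2\alpha)-1)$.

**Proof.** For (a), take the supremum over $\mathcal P$ in (10). For (b), apply Theorem 2 to $\varphi-\varphi(0)$ after rescaling, with $\epsilon=k^{-\alpha}$ and the largest $k$ allowed by (2). The constant $\varphi(0)$ contributes $O(n^{-1/2})$. □

## 5. Example: the cube of the sample size is needed.

For $m=1$ the contraction principle compares two processes at the same sample size. The following example shows that this is impossible for $m\ge2$, even with $\varphi(z)=|z|$.

**Theorem 5.** Let $m\ge2$ and $0<\delta\le1/2$. There is a constant $c=c(m,\delta)>0$ with the following property. For all large $k$ there are laws $P_1,\dots,P_m$, with $P_1$ atomless, and a finite class $\mathcal F$ with values in $\{-1,0,1\}$, such that
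$$\rho_k(\mathcal F)\le8\delta,\qquad E\|U_n-P\|_{|\mathcal F|}\ge1-2\delta\quad\text{for }m\le n\le ck^{2m-1}.$$
For $m=2$ the averages $U_nf$ are ordinary U-statistics.

The construction uses the identity $\langle Tu,u'\rangle=\langle Tu',u\rangle$ for symmetric matrices, as in the key scheme of Blom (1985). The character sum estimate below is Lindsey's lemma; see Chor and Goldreich (1988).

**Proof.** Fix a prime $p\ge\delta^{-6}$, let $\mathbb F$ be the field with $p$ elements, and put
$$M=\lceil\delta k\rceil,\qquad D=\Big\lfloor\delta^2\binom{k-1}{m-1}\Big/\log p\Big\rfloor .$$
Unit $j$ carries independent uniform variables: a group $c_j\in[M]$, vectors $u_j,\theta_j\in\mathbb F^D$, a scalar $b_j\in\mathbb F$, and $\omega_j\in[0,1]$. Each set $e$ of $m-1$ units carries independent uniform signs $\sigma_e(a)$, $a\in\mathbb F^D$. For $m=2$ these signs are part of the variable of a unit. There are no other variables.

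For a list $T=(T_1,\dots,T_M)$ of symmetric $D\times D$ matrices over $\mathbb F$, put $a_T(j)=T_{c_j}u_j$. Let $\mathcal F$ consist of the functions
$$f_T(X[i])=1\{\langle\theta_{i_1},a_T(i_1)\rangle=b_{i_1}\}\ \sigma_{\{i_2,\dots,i_m\}}(a_T(i_1)).$$
Note that $P|f_T|=1/p$.

*The class $|\mathcal F|$ converges slowly.* The average $U_n|f_T|$ is the fraction of the $n$ linear equations $\langle\theta_j,T_{c_j}u_j\rangle=b_j$ that $T$ satisfies. Go through the units in order. Keep an equation if its left side is linearly independent of those kept earlier. The kept equations have a common solution.

Each matrix has $D'=D(D+1)/2$ free entries. By Markov's inequality, the probability that at least $D'$ earlier units belong to the group of $j$ is at most $n/(MD')$. If there are fewer, some nonzero symmetric matrix $S$ is annihilated by all the earlier left sides in that group. Equation $j$ is then kept unless $\langle\theta_j,Su_j\rangle=0$, which has probability at most $2/p$. For $n\le\delta MD'$ we obtain
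$$E\sup_TU_n|f_T|\ge1-\delta-2/p.$$
Since $3/p\le\delta$, and $\delta MD'\ge ck^{2m-1}$ for large $k$, the second assertion follows.

*Reduction to short lists.* Fix $A$ and consider a sample of size $k$. Let $R_j(a)$ be the average of $1_A(X[i])\sigma_{\{i_2,\dots,i_m\}}(a)$ over the tuples with $i_1=j$. Let $r_j(a)$ be its conditional mean given $X_{\{j\}}$. The signs are orthonormal, so $\sum_ar_j(a)^2\le1$ by Bessel's inequality. We claim that for large $k$
$$E\max_a|R_j(a)-r_j(a)|\le\Big(\frac{2\log(2p^D)}{\binom{k-1}{m-1}}\Big)^{1/2}+\frac m{\sqrt{k-1}}\le2\delta.\tag{11}$$

To see this, condition on everything except the $X_e$ with $|e|=m-1$ and $j\notin e$. Then $R_j(a)$ is an average of $\binom{k-1}{m-1}$ independent variables in $[-1,1]$. Hoeffding's inequality bounds the expected maximal deviation from the conditional means by the first term of (11).

By Bessel's inequality again, the vector of these conditional means is an average over tuples of vectors in the Euclidean unit ball. Given $X_{\{j\}}$, each of them has mean $r_j$, and two of them are independent if their tuples share only the unit $j$. A variance calculation gives the second term of (11).

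The list
$$L_j=\{a:\ |r_j(a)|>\delta,\ \langle\theta_j,a\rangle=b_j\}$$
is a function of $X_{\{j\}}$ and has at most $\delta^{-2}$ elements. By (11),
$$E\sup_T|U_k(f_T1_A)|\le3\delta+\frac1kE\sup_T\#\{j:a_T(j)\in L_j\}.\tag{12}$$

*Few lists can be met at once.* Call distinct units $j,j'$ *linked* if $c_j=c_{j'}$ and $\langle a,u_{j'}\rangle=\langle a',u_j\rangle$ for some $a\in L_j$ and $a'\in L_{j'}$. Two units of one group that are counted in (12) for the same $T$ are linked, because the matrices are symmetric. So the count is at most $M$ plus the number of units linked to another unit.

Fix a group $g$. For $z=(u,a)\in\mathbb F^{2D}$ put
$$\mu(z)=\Pr\{u_j=u,\ a\in L_j\mid c_j=g\}.$$
Then $\sum_z\mu(z)\le\delta^{-2}$. Also $\mu(z)\le p^{-D-1}$, since $a\in L_j$ requires $\langle\theta_j,a\rangle=b_j$.

The bilinear form $[z,z']=\langle a,u'\rangle-\langle a',u\rangle$ is nondegenerate. If $\chi$ is a nontrivial additive character of $\mathbb F$ and $\lambda\ne0$, the matrix $(\chi(\lambda[z,z']))_{z,z'}$ is therefore $p^D$ times a unitary matrix. Two units of group $g$ are thus linked with probability at most
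$$\frac1p\sum_{\lambda\in\mathbb F}\sum_{z,z'}\mu(z)\mu(z')\chi(\lambda[z,z'])\le\frac{\delta^{-4}}p+p^D\sum_z\mu(z)^2\le\frac{2\delta^{-4}}p\le2\delta^2 .$$

A given unit is therefore linked to another with probability at most $2\delta^2k/M\le2\delta$. Also $M/k\le2\delta$ for large $k$, so the right side of (12) is at most $7\delta$. Since $|P(f_T1_A)|\le1/p\le\delta$, we conclude that $\rho_k(\mathcal F)\le8\delta$. □

**Remark.** For $m=2$ the kernels can be made symmetric. Let $S=\{(x,x'):\omega\le1/2<\omega'\}$, and replace $f$ by $(f1_S)(x,x')+(f1_S)(x',x)$. This at most doubles $\rho_k$. The U-statistic of the new absolute value is at least $2U_n1_S-2(1-U_n|f|)$, so the lower bound becomes $1/2-3\delta$.

Taking $\delta=\epsilon$ small in Theorems 2 and 5 shows that the least exponent of $k$ for which (1) holds lies between $2m-1$ and $2^m-1$. For $m=2$, which covers pairwise U-statistics and network data, it is exactly $3$. For $m\ge3$ we have not determined it.

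## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* **11**, 581-598.

Arcones, M. A. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* **21**, 1494-1542.

Austin, T. and Tao, T. (2010). Testability and repair of hereditary hypergraph properties. *Random Structures Algorithms* **36**, 373-463.

Blom, R. (1985). An optimal class of symmetric key generation systems. In *Advances in Cryptology, EUROCRYPT 84*, 335-338. Springer, Berlin.

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* **17**, 230-261.

Coregliano, L. N. and Malliaris, M. (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.

Crane, H. and Towsner, H. (2018). Relatively exchangeable structures. *J. Symbolic Logic* **83**, 416-442.

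Davezies, L., D'Haultfœuille, X. and Guyonvarch, Y. (2021). Empirical process results for exchangeable arrays. *Ann. Statist.* **49**, 845-862.

de la Peña, V. H. and Giné, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

Dodos, P., Tyros, K. and Valettas, P. (2021). Decompositions of finite high-dimensional random arrays. arXiv preprint.

Holzman, R., Moran, S. and Shlimovich, A. (2026). Uniform laws of large numbers in product spaces. arXiv:2603.24493.

Kallenberg, O. (2005). *Probabilistic Symmetries and Invariance Principles.* Springer, New York.

Karpinski, M. and Markó, R. (2014). Complexity of nondeterministic graph parameter testing. arXiv preprint.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Livni, R. and Mansour, Y. (2019). Graph-based discriminators: sample complexity and expressiveness. *Adv. Neural Inf. Process. Syst.* **32**.

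Lovász, L. and Vesztergombi, K. (2013). Non-deterministic graph property testing. *Combin. Probab. Comput.* **22**, 749-762.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* **32**, 445-446.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Trans. Telecomm.* **19**, 385-403.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 373-387.

van der Vaart, A. W. and Wellner, J. A. (2000). Preservation theorems for Glivenko-Cantelli and uniform Glivenko-Cantelli classes. In *High Dimensional Probability II*, 115-133. Birkhäuser, Boston.
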